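# From the Wrong Target to the Right One: Discounted Q-Learning Follows a Shadow-Vertex Path

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without discounting, asynchronous $Q$-learning with universal stepsizes (one schedule for all state–action pairs) generally converges to a wrong target. With any discount factor $\gamma<1$, it converges to the right one. This work determines how the two facts fit together. As $\gamma\to1$ with small stepsizes, the algorithm first settles at the wrong target and then slowly runs the parametric simplex method. Its greedy policy is average-reward optimal for the reward $\mathcal R-c/D$, where $D$ is the sampling distribution and $c$ is given by an explicit scalar differential equation. We prove this, with finite-time bounds, for every finite Markov decision process with an irreducible behavior chain. The path can contain exponentially many policies. We then find the cost of the detour. Under span contraction, the best universal schedule needs $\Theta((1-\gamma)^{-1}\epsilon^{-2})$ samples to produce a greedy policy that loses at most $\epsilon$ per step. The lower bound holds for every deterministic schedule, already with one state. Harmonic visit-count stepsizes, which are exponentially slow at learning values, need only $\mathcal O(\epsilon^{-2})$ samples, uniformly in $\gamma$.

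## 1 Introduction

Continuing tasks in reinforcement learning (RL) are commonly solved by running $Q$-learning (Watkins and Dayan, 1992) with a discount factor close to one. The data come from a single trajectory of a Markov decision process (MDP), so some state–action pairs are updated more often than others. In the limit this imbalance does no harm (Tsitsiklis, 1994). In standard finite-time bounds it enters through the smallest sampling frequency.

Chen and Nanda (2025) showed that the imbalance matters much more at $\gamma=1$. Let $D$ be the diagonal matrix of sampling frequencies and $\mathcal H_\gamma$ the Bellman operator. With universal stepsizes, undiscounted $Q$-learning solves their asynchronous Bellman equation

$$
\operatorname{sp}\big(D(\mathcal H_\gamma(Q)-Q)\big)=0 \tag{1}
$$

with $\gamma=1$, where $\operatorname{sp}$ is the span seminorm. The solution is generally not the optimal $Q$-function. Stepsizes inversely proportional to visit counts remove the error. They note that no such correction is needed for convergence when $\gamma<1$.

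We ask what Equation (1) means when $\gamma<1$. It then has a whole curve of solutions. Indeed, $D(\mathcal H_\gamma(Q)-Q)$ is the constant vector $c$ exactly when $Q$ is the optimal $Q$-function for the reward $\mathcal R(s,a)-c/D(s,a)$. Classical theory describes the endpoint $c=0$. We show that the rest of the curve describes the trajectory of the algorithm.

### 1.1 Main Contributions

**The Limiting Trajectory.** We identify the sequence of greedy policies as $\gamma\to1$, together with the time spent at each (Theorem 1 and Corollary 1). It is a shadow-vertex path of the linear program of the MDP, and the average reward increases along it. No contraction, unichain, or uniqueness assumption is needed. The path can be exponentially long even when mixing is fast and sampling is nearly uniform (Proposition 1).

**The Price of Universal Stepsizes.** Under span contraction, after $k$ samples the per-step loss of the greedy policy is $\mathcal O(k^{-1/2})$ with harmonic visit-count stepsizes and $\mathcal O(((1-\gamma)k)^{-1/2})$ with a suitable universal schedule (Theorem 2). The second rate cannot be improved by any deterministic universal schedule, even a nonmonotone one tuned to $\gamma$ and the sample size (Theorem 3). Visit counts therefore save a factor of order $1/(1-\gamma)$ in samples.

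**Technical Contributions.** We construct an approximate solution of the mean flow whose error stays bounded for all time, across all changes of the greedy policy. The lower bound rests on the following mechanism. Maximization bias accumulates in the all-ones direction, where it seems irrelevant to the policy, and unequal sampling converts it into a preference for rarely sampled actions.

### 1.2 Related Literature

**Discounted Q-Learning.** Harmonic stepsizes need time exponential in $1/(1-\gamma)$ to learn values (Szepesvári, 1997; Even-Dar and Mansour, 2003). Sharp sup-norm bounds for other schedules are given by Li et al. (2024) and Peng (2026). The lower bound of Li et al. uses accumulated maximization bias, as ours does, and Zhang et al. (2024) show that this bias can scale as the square root of the stepsize. Wang (2026) studies its transient effect in synchronous $Q$-learning. These results do not identify the intermediate policies.

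**Removing the Constant Component.** Devraj and Meyn (2020) trace the slowness of $Q$-learning to the constant component of the $Q$-function. Their relative $Q$-learning has an asymptotic covariance bounded uniformly in $\gamma$, which anticipates Theorem 2(1). Related ideas underlie reward centering (Naik et al., 2024) and deflated value iteration (Lee, 2026). Wang et al. (2023) obtain a horizon-free leading term for span estimation by variance reduction. We study the unmodified update and determine how its constant component acts on the policy.

**Average-Reward Q-Learning.** The closest work is Chen and Nanda (2025). Their wrong target is the starting point of our path, and Theorem 2(1) is a version of their convergence theorem that is uniform in $\gamma$. Later results cover lazy $Q$-learning (Chen et al., 2026) and relative value iteration $Q$-learning (Kar et al., 2026). Antrobius and Zhang (2026) show that differential temporal-difference learning can diverge without visit counts. Our separation occurs in the discounted setting, where both kinds of stepsizes converge.

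**Parametric Linear Programming.** The shadow-vertex rule is due to Gass and Saaty (1955), and exponentially long parametric paths go back to Murty (1980). We also use the link between rescaled Bellman operators and semi-Markov problems (Schweitzer, 1971), and the parametric treatment of ratios (Dinkelbach, 1967). To our knowledge, the connection with the trajectory of $Q$-learning is new.

## 2 From Discounted RL to a Parametric Bellman Equation

### 2.1 Background

Let $\mathcal X=\mathcal S\times\mathcal A$ be finite. At step $k$ the agent draws $A_k\sim\pi(\cdot\mid S_k)$ from a fixed behavior policy. Given the past and $X_k=(S_k,A_k)=x$, the pair $(R_k,S_{k+1})$ has a law depending only on $x$. The reward $R_k\in[-1,1]$ has mean $\mathcal R(x)$, and $S_{k+1}\sim P(\cdot\mid x)$. Throughout, $\lambda=1-\gamma\in(0,1/2]$. Define

$$
[\mathcal PQ](x)=\sum_{s'}P(s'\mid x)\max_aQ(s',a),\qquad \mathcal H_\gamma(Q)=\mathcal R+\gamma\mathcal PQ,
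$$

and let $Q^*_\gamma$ be the fixed point of $\mathcal H_\gamma$. We write $e$ for the all-ones vector, $\|\cdot\|$ for the maximum norm, $\operatorname{sp}(Q)=(\max Q-\min Q)/2$, and $\|Y\|_{L^p}=(\mathbb E\|Y\|^p)^{1/p}$.

**Assumption 1.** All probabilities $\pi(a\mid s)$ are positive, and the chain $\{S_k\}$ is irreducible.

Let $D(x)>0$ be the stationary distribution of $\{X_k\}$, also viewed as a diagonal matrix. Some results use the contraction assumption of Chen and Nanda (2025) as well.

**Assumption 2.** There is $\beta\in[0,1)$ such that $\operatorname{sp}(\mathcal PQ-\mathcal PQ')\le\beta\operatorname{sp}(Q-Q')$ for all $Q,Q'$.

This holds if any two transition laws are within total variation distance $\beta$ (Puterman, 2014, Proposition 6.6.1).

### 2.2 The Shadow Path

Fix a diagonal matrix $W$ with entries in $(0,1]$, and put $w=\min_xW(x)$. For universal stepsizes we will take $W=D$. The occupancy polytope is

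$$
\mathcal M=\Big\{d\in\Delta(\mathcal X):\ \sum_ad(s,a)=\sum_xd(x)P(s\mid x)\ \text{ for all }s\Big\}.
$$

For $d\in\mathcal M$, set

$$
r(d)=\sum_xd(x)\mathcal R(x),\qquad \kappa(d)=\sum_x\frac{d(x)}{W(x)}\in[1,1/w].
$$

Thus $r^*=\max_{\mathcal M}r$ is the optimal average reward. When $W=D$, the quantity $\kappa(d)$ is the $L_1$-coverage coefficient (Amortila et al., 2024), which is large when $d$ relies on rarely sampled pairs. The two functions

$$
g(c)=\max_{d\in\mathcal M}\{r(d)-c\kappa(d)\},\qquad \psi(\ell)=\max_{d\in\mathcal M}\frac{r(d)-\ell}{\kappa(d)}
$$

are piecewise affine, strictly decreasing, and inverse to each other.

**Definition 1.** The *shadow path* from $\ell_0\in[-1,1]$ is given by

$$
\dot\ell(\tau)=\psi(\ell(\tau)),\qquad \ell(0)=\ell_0,\qquad c(\tau)=\psi(\ell(\tau)).
$$

Since $\psi(r^*)=0$, the level $\ell$ tends monotonically to $r^*$ and $c$ tends monotonically to zero. Outside finitely many times, $\dot c=-c/\kappa(d)$, where $d$ maximizes $r-c\kappa$. In particular $|c|,|\dot c|\le2$.

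To picture the path, project $\mathcal M$ onto the polygon $\{(\kappa(d),r(d))\}$, its shadow. The line through $(0,\ell)$ that touches the polygon from above has slope $c$. As $\ell$ moves to $r^*$, the point of contact climbs to the top of the polygon. These are the vertices followed by the shadow-vertex simplex method.

Assumption 1 makes the MDP communicating. Hence, for every $c$, the average-reward optimality equation

$$
\mathcal R-cW^{-1}e+\mathcal Pq_c-q_c=g(c)e \tag{2}
$$

has a solution (Puterman, 2014, Chapters 8–9). If $W=D$ and $\ell_0=0$, then at $c=c(0)$ it reads $D(\mathcal H_1(q_c)-q_c)=ce$. So the path starts at the wrong target of Chen and Nanda.

**Lemma 1.** *Under Assumption 1, the solutions $q_c$ can be chosen so that $c\mapsto q_c$ is affine on each interval of a finite partition of $[-2,2]$. Under Assumption 2 as well, $q_c$ is unique up to constants, and this choice can be made continuous.*

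The proof is in Appendix A.1. We fix such a choice.

## 3 Q-Learning along the Shadow Path

### 3.1 Algorithm

Start from $Q_1=\ell_0e/\lambda$ with $\ell_0\in[-1,1]$. This includes zero and optimistic initialization. At step $k$, change only the visited entry:

$$
Q_{k+1}(X_k)=Q_k(X_k)+\alpha_k\Big(R_k+\gamma\max_aQ_k(S_{k+1},a)-Q_k(X_k)\Big).
$$

We consider two families of stepsizes. Each comes with a deterministic sequence $\eta_k$ and a matrix $W$.

* **Universal stepsizes.** Here $\alpha_k=\eta_k$ is deterministic and nonincreasing, with $\sum_k\eta_k=\infty$ and $\eta_1\le\bar\eta$. The threshold $\bar\eta\in(0,1]$ depends only on $(P,\pi)$ and is fixed in Appendix B.2. Put $W=D$.
* **Local stepsizes of exponent $z\in(0,1]$.** Here $\alpha_k=\alpha/(N_k(X_k)+h)^z$, where $N_k(x)=\sum_{i\le k}\mathbf 1\{X_i=x\}$, $h\ge0$, and $0<\alpha\le(1+h)^z$. Put $\eta_k=\alpha/(k+h)^z$ and $W=D^{1-z}$.

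In both cases $\|Q_k\|\le1/\lambda$. The choice $z=1$ is that of Chen and Nanda. Define the elapsed time and the noise level by

$$
t_k=\sum_{i<k}\eta_i,\qquad \sigma_k^2=\frac1{t_k}\sum_{i<k}\eta_i^2 .
$$

A constant stepsize $\eta$ gives $\sigma_k=\sqrt\eta$. For a fixed schedule with $\eta_k\to0$, we have $\sigma_k\to0$.

### 3.2 Finite-Time Analysis

Constants $C$ may depend on the MDP, on $\pi$, and on $(\alpha,h,z)$. They never depend on $\gamma$ or $k$. In Theorem 1 they also do not depend on the universal schedule. Under Assumption 2, put $\omega=(1-\beta)w$.

**Theorem 1.** *Suppose that Assumption 1 holds, and let $k\ge2$.*

*(1) The level and the Bellman residual follow the shadow path:*

$$
\big\|\lambda Q_k-\ell(\lambda t_k)e\big\|_{L^2}\le C(\sigma_k+\lambda), \tag{3}
$$

$$
\big\|W(\mathcal H_\gamma(Q_k)-Q_k)-c(\lambda t_k)e\big\|_{L^2}\le C\big(t_k^{-1/2}+(\sigma_k+\lambda)^{1/5}\big). \tag{4}
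$$

*(2) If Assumption 2 also holds, then*

$$
\big\|\operatorname{sp}\big(Q_k-q_{c(\lambda t_k)}\big)\big\|_{L^2}\le C\big(e^{-\omega t_k}+\sigma_k+\lambda\big).
$$

The proof is in Section 5. The bounds hold for all time and require no relation between the stepsize and $1-\gamma$. They determine the greedy policy as follows (see Appendix A.2).

**Corollary 1.** *Suppose that Assumption 1 holds. Let $\gamma\to1$, and let $k$ (and the schedule, if universal) vary so that $t_k\to\infty$, $\sigma_k\to0$, and $\lambda t_k\to\tau\in[0,\infty)$. With probability tending to one, every stationary state–action distribution of every policy greedy for $Q_k$ maximizes $r-c(\tau)\kappa$ over $\mathcal M$.*

A vertex $(\kappa,r)$ of the shadow that is entered at $c=c'$ and left at $c=c''$ is occupied for a $\tau$-duration of $\kappa\log(c'/c'')$. Each move to a new vertex increases the average reward.

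The sign of $c$ is the sign of $r^*-\ell_0$. Low initial values therefore penalize rare pairs, and high initial values favor them. The penalty or bonus is proportional to $1/D$ for universal stepsizes and to $1/\sqrt D$ for $z=1/2$. For $z=1$ it is constant and has no effect on the policy.

**Example 1.** Take one state and two actions, with rewards $1$ and $1/2$ and sampling probabilities $1/4$ and $3/4$. Use $Q_1=0$ and a small constant stepsize $\eta$. The shadow has vertices $(4,1)$ and $(4/3,1/2)$. The path starts at $c=3/8$ and switches at $c=3/16$. Thus the worse action is greedy until

$$
k\approx\frac{4\log2}{3\eta(1-\gamma)}.
$$

With more states, the number of switches can be very large.

**Proposition 1.** *For every $n\ge1$ there are an MDP with $2n+2$ states and two actions, a behavior policy, times $0<\tau_1<\dots<\tau_{2^n}$, and $n$ designated states with the following properties. Assumptions 1 and 2 hold, with $\beta=1/2$ and $\max_x D(x)/\min_x D(x)=2$. With $Q_1=0$ and constant stepsize $\eta$, the greedy actions at the designated states at steps $\lceil\tau_j/(\eta\lambda)\rceil$ run through all $2^n$ combinations, with probability tending to one as $\eta,\lambda\to0$.*

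The construction is in Appendix A.3.

## 4 The Price of Universal Stepsizes

Let $V^*_\gamma$ and $V^{\hat\pi}_\gamma$ be the optimal discounted value function and that of a policy $\hat\pi$. We measure the per-step loss of the greedy policy by

$$
\operatorname{Loss}(Q)=\max_{\hat\pi\text{ greedy for }Q}\lambda\|V^*_\gamma-V^{\hat\pi}_\gamma\|\le2\operatorname{sp}(Q-Q^*_\gamma).
$$

The inequality holds because each greedy action has optimality gap at most $2\operatorname{sp}(Q-Q^*_\gamma)$.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold. The following bounds hold for all $k\geq1$ and $\gamma\in[1/2,1)$. Their constants depend only on $(P,\pi,\beta)$ and the stepsize parameters.*

*(1) For local stepsizes with $z=1$ and $\alpha(1-\beta)>1/2$,*

$$
\mathbb E\big[\operatorname{sp}(Q_k-Q^*_\gamma)^2\big]\le\frac Ck.
$$

*(2) For universal stepsizes $\eta_k=(\eta_0^{-1}+b\lambda k)^{-1}$, with fixed $\eta_0\in(0,\bar\eta]$ and $b\in(0,\omega/2]$,*

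$$
\mathbb E\big[\operatorname{sp}(Q_k-Q^*_\gamma)^2\big]\le\frac C{1+(1-\gamma)k}.
$$

In Part (1) we have $t_k=\alpha\log k+\mathcal O(1)$. By (3), when $\ell_0\ne r^*$ the values remain inaccurate for a number of steps exponential in $1/(1-\gamma)$. The policy is learned long before that.

One might try to improve Part (2) by crossing the shadow path with large steps and then reducing them quickly. The next result rules out this and every other deterministic schedule.

Consider two MDPs with one state:

* **Instance A** has 16 actions, sampled uniformly.
* **Instance B** has three actions, sampled with probabilities $(1/2,1/4,1/4)$.

In both, action 1 has mean reward $-1/2$ and every other action has mean reward $-1/2-\epsilon$, where $0<\epsilon\le1/4$. The observed reward is its mean plus $\pm1/4$, with an independent fair sign. Both instances satisfy Assumption 2 with $\beta=0$.

**Theorem 3.** *There are absolute constants $c_1\in(0,1/4]$ and $p_1>0$ with the following property. Let $\gamma\in[1/2,1)$, $n\ge2$, and*

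$$
\epsilon=c_1\min\big\{1,((1-\gamma)n)^{-1/2}\big\}.
$$

*For any deterministic stepsizes $\alpha_k=\eta_k\in(0,1]$, $Q$-learning started at $Q_1=0$ satisfies $\mathbb P(\operatorname{Loss}(Q_n)\ge\epsilon)\ge p_1$ on at least one of Instances A and B.*

The constants in Theorem 2 do not depend on the rewards, so that theorem applies uniformly to these instances. Hence, in the worst case over rewards, the best universal schedule for these two models needs $\Theta((1-\gamma)^{-1}\epsilon^{-2})$ samples to reach a small expected loss $\epsilon$. A single local schedule needs $\mathcal O(\epsilon^{-2})$ for all $\gamma$.

## 5 Proof of Theorem 1 and Theorem 2

We first analyze the mean flow and then compare the iterates with it, block by block, as in the ODE method (Borkar and Meyn, 2000). All estimates must be uniform in $\lambda$, although the iterates have size $1/\lambda$.

### 5.1 The Mean Flow

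Let $\Phi_t$ be the flow of $\dot Q=f(Q)$, where $f(Q)=W(\mathcal H_\gamma(Q)-Q)$. The following lemma is proved in Appendix B.1.

**Lemma 2.** *Let $\dot Q=f(Q)$ and $\dot Q'=f(Q')+\xi(t)$, and put $y=Q'-Q$.*

*(1) We have*

$$
\|y(t)\|\le e^{-\lambda wt}\|y(0)\|+\int_0^te^{-\lambda w(t-u)}\|\xi(u)\|\,du.
$$

*(2) Under Assumption 2,*

$$
\operatorname{sp}(y(t))\le e^{-\omega t}\operatorname{sp}(y(0))+\int_0^te^{-\omega(t-u)}\big(\lambda\operatorname{sp}(We)\|y(u)\|+\|\xi(u)\|\big)\,du.
$$

*(3) The ball $\|Q\|\le1/\lambda$ is invariant. For $Q$ in this ball, all entries of $\Phi_tQ$ lie in $[\min Q-2t,\max Q+2t]$. Moreover, $\operatorname{sp}(\Phi_tQ)\le\theta\operatorname{sp}(Q)+4$ for $t\in[1,2]$, where $\theta<1$ depends only on $(P,\pi,W)$.*

The term containing $\operatorname{sp}(We)$ turns an error in the level into an error in the span. It vanishes when $W$ is a multiple of the identity.

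**Lemma 3.** *Let $\bar Q(t)=\Phi_tQ_1$ and $Z(t)=\ell(\lambda t)e/\lambda+q_{c(\lambda t)}$. Then $\|\bar Q(t)-Z(t)\|\le C$ for all $t\ge0$. Under Assumption 2, also $\operatorname{sp}(\bar Q(t)-Z(t))\le C(e^{-\omega t}+\lambda)$.*

*Proof.* Evaluate $\ell$ and $c$ at $\lambda t$. Since $g(c)=\ell$, Equation (2) gives

$$
f(Z)=W(\mathcal R-\ell e+\mathcal Pq_c-q_c-\lambda\mathcal Pq_c)=ce-\lambda W\mathcal Pq_c.
$$

On each interval of Lemma 1, we have $\dot Z=ce+\lambda\dot c\,\partial_cq_c$. Thus $\|\dot Z-f(Z)\|\le C\lambda$ almost everywhere.

Because $c(\cdot)$ is monotone, $Z$ has a bounded number of jumps, each of bounded size. Also $\|Z(0)-Q_1\|\le C$. Applying Lemma 2(1) between jumps gives $\|\bar Q-Z\|\le C+C\lambda/(\lambda w)$. Under Assumption 2 there are no jumps, and Lemma 2(2) gives the second claim. ∎

### 5.2 Comparing the Iterates with the Flow

Set $k_0=1$, and let $k_{j+1}$ be the least $k$ with $t_k\ge t_{k_j}+1$. Write

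$$
T_j=t_{k_j},\qquad \nu_j^2=\sum_{k_j\le i<k_{j+1}}\eta_i^2.
$$

Then $1\le T_{j+1}-T_j<2$ and $\nu_j^2\le2\eta_{k_j}$. The next result is proved in Appendix B.2.

**Proposition 2.** *Under Assumption 1, for $k_j\le k\le k_{j+1}$,*

$$
\|\operatorname{sp}(Q_k)\|_{L^2}\le C,\qquad \|Q_k-\Phi_{t_k-T_j}Q_{k_j}\|_{L^2}\le C\nu_j.
$$

*The constant depends only on $(P,\pi)$ and, for local stepsizes, on $(\alpha,h,z)$.*

Fix $k\ge2$ with $k_J\le k<k_{J+1}$. Telescoping gives

$$
Q_k-\bar Q(t_k)=\big(Q_k-\Phi_{t_k-T_J}Q_{k_J}\big)+\sum_{j<J}\big(\Phi_{t_k-T_{j+1}}Q_{k_{j+1}}-\Phi_{t_k-T_j}Q_{k_j}\big).
$$

Each summand is one block error carried forward by the flow. By Proposition 2 and Lemma 2(1),

$$
\|Q_k-\bar Q(t_k)\|_{L^2}\le C\sum_{j\le J}e^{-\lambda w(t_k-T_j)}\nu_j. \tag{5}
$$

Under Assumption 2, put $\rho(t)=\lambda e^{-\lambda wt/2}+e^{-\omega t/2}$. Splitting the integral at $t/2$ shows that $\int_0^te^{-\omega(t-u)}\lambda e^{-\lambda wu}du\le C\rho(t)$. Parts (1) and (2) of Lemma 2 therefore give

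$$
\|\operatorname{sp}(Q_k-\bar Q(t_k))\|_{L^2}\le C\sum_{j\le J}\Big(e^{-\omega(t_k-T_j)}+\operatorname{sp}(We)\rho(t_k-T_j)\Big)\nu_j. \tag{6}
$$

The quantity $\sigma_k^2$ is the time average of a nonincreasing stepsize. It is therefore nonincreasing in $k$, and it dominates the average over any final window. This gives $\sum_{j=J-n}^J\nu_j^2\le2(n+1)\sigma_k^2$, and hence

$$
\sum_{j=J-n}^J\nu_j\le\sqrt2\,(n+1)\sigma_k,\qquad 0\le n\le J. \tag{7}
$$

Since $t_k-T_j\ge J-j$, summation by parts yields

$$
\sum_{j\le J}\phi(t_k-T_j)\nu_j\le\sqrt2\,\sigma_k\sum_{n\ge0}\phi(n)
$$

for every nonincreasing $\phi\ge0$. So the right side of (5) is at most $C\sigma_k/\lambda$, and that of (6) is at most $C\sigma_k$. Together with Lemma 3, this proves (3) and Theorem 1(2).

### 5.3 Bounding the Residual without Contraction

We use the following theorem of Cominetti et al. (2014). Let $F$ be a nonexpansive map of a normed space with a fixed point $v^*$, and let $v_i=(1-a_i)v_{i-1}+a_iF(v_{i-1})$ with $a_i\in(0,1)$. Then

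$$
\|F(v_n)-v_n\|\le2\|v_0-v^*\|\Big(\sum_{i\le n}a_i(1-a_i)\Big)^{-1/2}.
$$

Taking $a_i=T/n$ and letting $n\to\infty$, the solution of $\dot V=F(V)-V$ satisfies

$$
\|F(V(T))-V(T)\|\le2\|V(0)-v^*\|/\sqrt T. \tag{8}
$$

If $J\le1$, then (4) follows from $\|f(Q_k)\|\le2+2\operatorname{sp}(Q_k)$ and Proposition 2. Otherwise choose an integer $1\le n\le J/2$. Put $m=k_{J-n}$ and $T=t_k-t_m\in[n,2n+2]$. Note that $\sigma_m^2\le\sigma_k^2t_k/t_m\le C\sigma_k^2$.

Freeze $\ell=\ell(\lambda t_m)$ and $c=c(\lambda t_m)$, and define

$$
F(Q)=Q+W(\mathcal R-\ell e+\mathcal PQ-Q)-ce.
$$

This map is nonexpansive, commutes with adding constants, and fixes $q_c$. Moreover,

$$
\|f(Q)-ce-(F(Q)-Q)\|\le\|\lambda Q-\ell e\|. \tag{9}
$$

Let $U(u)=\Phi_uQ_m$. By Lemma 2(1), Lemma 3, and (5) at step $m$,

$$
\|\lambda U(u)-\ell e\|_{L^2}\le C(\sigma_k+\lambda n),\qquad 0\le u\le T.
$$

By (9), the function $U(u)-cue$ solves $\dot V=F(V)-V$ up to a forcing term of this size. Let $V$ be the unforced solution with $V(0)=Q_m$. Nonexpansiveness gives

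$$
\|U(T)-cTe-V(T)\|_{L^2}\le Cn(\sigma_k+\lambda n).
$$

Telescoping from step $m$ and using (7) gives $\|Q_k-U(T)\|_{L^2}\le Cn\sigma_k$.

Now apply (8) with $v^*$ the constant shift of $q_c$ nearest to $Q_m$. Its distance from $Q_m$ is $\operatorname{sp}(Q_m-q_c)$, which is bounded in $L^2$. The map $F-I$ is 2-Lipschitz and unchanged by constant shifts, and $|c-c(\lambda t_k)|\le2\lambda T$. Using (9) once more,

$$
\|f(Q_k)-c(\lambda t_k)e\|_{L^2}\le C\big(n^{-1/2}+n^2(\sigma_k+\lambda)\big).
$$

The choice $n=\min\{\lfloor J/2\rfloor,\lceil(\sigma_k+\lambda)^{-2/5}\rceil\}$ proves (4) and completes the proof of Theorem 1. ∎

### 5.4 Convergence to the Optimal Q-Function

Assumption 2 gives $\operatorname{sp}(Q^*_\gamma)\le1/(1-\beta)$, which settles $k=1$. For $k\ge2$ we use only Lemma 2 and (6), whose constants do not depend on the rewards.

**Local Stepsizes.** Here $W=I$, so $\operatorname{sp}(We)=0$ and $\omega=1-\beta$. Also $t_k=\alpha\log k+\mathcal O(1)$ and $\nu_j\le Ce^{-T_j/(2\alpha)}$. Since $\omega>1/(2\alpha)$,

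$$
\|\operatorname{sp}(Q_k-Q_\gamma^*)\|_{L^2}\le Ce^{-\omega t_k}+C\sum_{j\le J}e^{-\omega(t_k-T_j)}e^{-T_j/(2\alpha)}\le Ce^{-t_k/(2\alpha)}\le\frac C{\sqrt k}.
$$

**Universal Stepsizes.** Put $\mu=b\lambda/2\le\min\{\lambda w/4,\omega/8\}$. Comparing $t_k$ with an integral shows that $\sqrt{\eta_k}$ and $e^{-\mu t_k}$ agree up to constant factors. Hence $\nu_j\le Ce^{-\mu T_j}$, and the right side of (6) is at most $Ce^{-\mu t_k}$.

Lemma 2(1) gives $\lambda\|\bar Q(t)-Q^*_\gamma\|\le2e^{-\mu t}$, and Lemma 2(2) then gives $\operatorname{sp}(\bar Q(t)-Q^*_\gamma)\le Ce^{-\mu t}$. The mean-square span error is therefore at most $C\eta_k$. This proves Theorem 2. ∎

## 6 Proof of Theorem 3

If the last stepsizes are large, noise causes an error on Instance A. If they are small, we show that on Instance B the level is still too high, so all entries are drifting down. The rare actions lag behind and become greedy.

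In this section $\lesssim$, $\gtrsim$, and $\asymp$ hide absolute constants that do not depend on $c_1$. Put $\epsilon_n=\min\{1,(\lambda n)^{-1/2}\}$ and $\bar t=\min\{1,t_n\}$. For $a\in(0,1/2]$, define

$$
\Pi^a_{i,k}=\prod_{j=i}^{k-1}(1-a\eta_j),\qquad \mathsf F^a_k[y]=\sum_{i<k}\eta_i\Pi^a_{i+1,k}\,y_i.
$$

Thus $\mathsf F^a_k[y]$ solves $Y_{k+1}=(1-a\eta_k)Y_k+\eta_ky_k$ with $Y_1=0$, and $\mathsf F^a_k[1]=(1-\Pi^a_{1,k})/a$.

Write the increment of a linear functional of $Q_k$ as $\eta_k(\text{drift}_k+\zeta_k)$, where $\zeta_k$ is a martingale difference. The following lemma is proved in Appendix B.3.

**Lemma 4.** *Fix a nonzero linear functional in either instance. For deterministic weights $v_i$, the sum $Y=\sum_iv_i\zeta_i$ satisfies*

$$
\mathbb EY^+=\tfrac12\mathbb E|Y|\asymp\|Y\|_{L^2}\asymp\Big(\sum_iv_i^2\Big)^{1/2},
$$

*with constants depending only on the functional.*

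We also use the Paley–Zygmund inequality in the form

$$
\mathbb P\big(Y\ge\tfrac12\mathbb EY^+\big)\ge\frac{(\mathbb EY^+)^2}{4\,\mathbb EY^2}. \tag{10}
$$

**Step One: Large Final Stepsizes.** Define

$$
\nu^2=\sum_{i<n}\big(\eta_i\Pi^{1/16}_{i+1,n}\big)^2.
$$

In Instance A, the difference $Q_k(2)-Q_k(1)$ has drift $-(Q_k(2)-Q_k(1)+\epsilon)/16$. Therefore

$$
Q_n(2)-Q_n(1)\ge\mathsf F^{1/16}_n[\zeta]-\epsilon\bar t.
$$

By Lemma 4 and (10), there is an absolute constant $K$ such that $\mathsf F_n^{1/16}[\zeta]\ge\nu/K$ with probability $\gtrsim1$. If $\nu>K\epsilon\bar t$, action 1 is not greedy on this event, and the loss equals $\epsilon$. From now on we assume

$$
\nu\le K\epsilon\bar t \tag{11}
$$

and work with Instance B.

**Step Two: Three Coordinates.** Put $x=Q+e/(2\lambda)$ and $M=\max_ax(a)$. The drift of $x(a)$ is $\pi(a)(\gamma M-x(a)-\epsilon\mathbf 1\{a\ne1\})$. Define

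$$
\bar x=\frac{x(2)+x(3)}2,\qquad G=\frac{x(2)-x(3)}2,\qquad L=\frac{x(1)+2\bar x}3,\qquad \Delta=\bar x-x(1).
$$

It suffices to show that $\mathbb P(\Delta_n>0)\gtrsim1$. We have

$$
M-\bar x\ge|G|,\qquad 0\le M-x(1)\le\Delta^++|G|,\qquad M=L+\tfrac13(M-x(1))+\tfrac23(M-\bar x).
$$

Using these relations and $\lambda\le1/2$,

$$
\begin{aligned}
\operatorname{drift}(G)&=-G/4,\\
\operatorname{drift}(L)&=\tfrac16\big(2\gamma M-x(1)-\bar x-\epsilon\big)\ \ge\ \tfrac1{18}|G|-\tfrac\lambda3L-\tfrac\epsilon6,\\
\operatorname{drift}(\Delta)&=\tfrac14\big(\lambda M-\Delta-(M-x(1))-\epsilon\big)\ \ge\ \tfrac14\big(\lambda L-\Delta-\Delta^+-|G|-\epsilon\big).
\end{aligned}
$$

Let $\zeta^G,\zeta^L,\zeta^\Delta$ be the corresponding martingale differences. The first two lines give $G_k=\mathsf F^{1/4}_k[\zeta^G]$ and $\lambda L_k\ge\lambda\Lambda_k-\epsilon/2$, where

$$
\Lambda_k=B_k+\mathsf F_k^{\lambda/3}[\zeta^L],\qquad B_k=\frac{\Pi^{\lambda/3}_{1,k}}{2\lambda}+\frac1{18}\mathsf F^{\lambda/3}_k[|G|].
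$$

The two terms of $B_k$ are the remaining initial error and the accumulated maximization bias.

**Step Three: The Level Is Too High.** We claim that $\lambda\,\mathbb EB_n\gtrsim\epsilon_n$. Let $J=\lceil1/\lambda\rceil$. If $t_n\le4J$, then $\Pi^{\lambda/3}_{1,n}\gtrsim1$ and the claim follows.

Otherwise, work backward from $n$ and cut out $2J$ consecutive blocks of indices, each with stepsize sum in $[1,2)$. Group them into $J$ pairs $(I,I')$, with $I$ immediately before $I'$. For $k\in I'$ we have $\Pi^{\lambda/3}_{k+1,n}\gtrsim1$, and Lemma 4 gives

$$
\mathbb E|G_k|\gtrsim\Big(\sum_{i\in I}\eta_i^2\Big)^{1/2}\ge|I|^{-1/2}.
$$

By Jensen's inequality, $\mathbb EB_n\gtrsim\sum_I|I|^{-1/2}\ge J\sqrt{J/n}$. This proves the claim.

Lemma 4 and Minkowski's inequality give $\|B_n\|_{L^2}\lesssim\mathbb EB_n$. Since $B_n\ge0$ and $\Lambda_n-B_n$ is a sum of the kind in Lemma 4,

$$
\mathbb E\Lambda_n^+\ge\max\big\{\mathbb EB_n,\ \mathbb E(\Lambda_n-B_n)^+\big\}\gtrsim\|\Lambda_n\|_{L^2}.
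$$

By (10), there are absolute constants $c_2,p_2>0$ such that the event $\mathcal E=\{\lambda\Lambda_n\ge c_2\epsilon_n\}$ has probability at least $p_2$.

**Step Four: The Rare Actions Lag.** Put $U_k=\mathsf F^{1/4}_k[\zeta^\Delta]$ and

$$
\Gamma_k=\Lambda_n-\Pi^{\lambda/3}_{k,n}\Lambda_k=\sum_{i=k}^{n-1}\eta_i\Pi^{\lambda/3}_{i+1,n}\big(|G_i|/18+\zeta^L_i\big).
$$

With $\varpi_k=1/\Pi^{1/16}_{k,n}$, we have

$$
\|G_k\|_{L^2}+\|U_k\|_{L^2}+\|\Gamma_k\|_{L^2}\lesssim\nu\varpi_k,\qquad k\le n. \tag{12}
$$

For $G_k$ and $U_k$, this follows from $\Pi^{1/4}_{i+1,k}\le\varpi_k\Pi^{1/16}_{i+1,n}$. For $\Gamma_k$, use in addition

$$
\sum_{i=k}^{n-1}\eta_i\varpi_i=16(\varpi_k-1),\qquad \sum_{i=k}^{n-1}\eta_i^2\le\nu^2\varpi_k^2.
$$

On $\mathcal E$, for every $k\le n$,

$$
\lambda L_k\ge c_2\epsilon_n-\epsilon/2-|\Gamma_k|/\Pi^{1/6}_{k,n}.
$$

Take $c_1\le c_2/3$. Set $Y_k=\Delta_k-U_k$ and $\xi_k=|G_k|+|U_k|+|\Gamma_k|/\Pi^{1/6}_{k,n}$. On $\mathcal E$, the drift bound for $\Delta$ gives

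$$
Y_{k+1}\ge Y_k-\frac{\eta_k}4(Y_k+Y_k^+)+\frac{\eta_k}4\Big(\frac{c_2\epsilon_n}2-\xi_k\Big),\qquad Y_1=0.
$$

The coefficient of $Y_k$ is $1-\eta_k/2$ or $1-\eta_k/4$, according to its sign. Unrolling the recursion and using $\mathsf F^{1/2}_n[1]\ge\bar t/2$, we obtain on $\mathcal E$

$$
\Delta_n\ge\frac{c_2\epsilon_n\bar t}{16}-\Xi,\qquad \Xi=|U_n|+\tfrac14\mathsf F^{1/4}_n[\xi].
$$

Since $1-\eta/4\le(1-\eta/16)(1-\eta/6)(1-\eta/48)$, the bounds (12) and (11) imply

$$
\mathbb E\,\Xi\lesssim\nu\big(1+\mathsf F^{1/48}_n[1]\big)\lesssim c_1\epsilon_n\bar t.
$$

For a sufficiently small absolute $c_1$, Markov's inequality gives $\mathbb P(\Xi\ge c_2\epsilon_n\bar t/16)\le p_2/2$. Hence $\mathbb P(\Delta_n>0)\ge p_2/2$. ∎

## 7 Conclusion

Discounting turns the wrong target of average-reward $Q$-learning into the start of a long transient. That transient is a shadow-vertex path, with explicit policies and switching times. Under span contraction, universal stepsizes pay a factor of order $1/(1-\gamma)$ in samples, which harmonic visit-count stepsizes avoid.

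Two questions remain open.

1. Our bounds describe the dependence on $\gamma$ and $k$ for a fixed transition model. We have not tracked the dependence on its size or mixing, and we do not claim that the exponents in (4) are sharp.
2. Theorem 3 concerns the last iterate under deterministic schedules, and it uses initial values above the optimal ones. It does not cover averaged iterates, data-dependent scalar stepsizes, or initial values below the optimal ones.

# Appendices

## A Proofs of the Technical Results in Sections 2 and 3

### A.1 Proof of Lemma 1

Fix $x_0\in\mathcal X$, and consider the pairs $(c,q)$ that solve (2) with $|c|\le2$ and $q(x_0)=0$. Specifying a greedy policy and an affine piece of $g$ makes all constraints linear. The set of such pairs is therefore a finite union of polyhedra, whose projections cover $[-2,2]$.

Each nonempty projection is a closed interval. The segment joining two points of the polyhedron above its endpoints gives an affine selection on that interval. This proves the first claim.

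Under Assumption 2, subtracting two copies of (2) gives

$$
(1-\beta)\operatorname{sp}(q_c-q_{c'})\le|c-c'|\operatorname{sp}(W^{-1}e).
$$

With the normalization at $x_0$, this implies uniqueness and continuity. ∎

### A.2 Proof of Corollary 1

If $d\in\mathcal M$ is supported on pairs greedy for $Q$, then $\langle d,\mathcal PQ\rangle=\langle d,Q\rangle$. Hence

$$
r(d)=\langle d,\mathcal H_\gamma(Q)-Q\rangle+\lambda\langle d,Q\rangle.
$$

With $c=c(\tau)$ and $\ell=\ell(\tau)=g(c)$, this gives

$$
|r(d)-c\kappa(d)-g(c)|\le w^{-1}\|W(\mathcal H_\gamma(Q)-Q)-ce\|+\|\lambda Q-\ell e\|.
$$

For $Q=Q_k$, the right side tends to zero in probability by Theorem 1(1). The distributions $d$ in question form a face of $\mathcal M$. Since $\mathcal M$ has finitely many vertices, all vertices of that face are exact maximizers with probability tending to one. ∎

### A.3 Proof of Proposition 1

The states are $u_i,v_i$ for levels $0\le i\le n$. Put $N=2n+2$. With probability $1/2$, a transition leads to a uniformly chosen state, so Assumption 2 holds with $\beta=1/2$. Otherwise it moves down one level, with level $0$ followed by level $n$:

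* From $u_i$ with $i\ge1$, action 1 leads to $u_{i-1}$ and action 2 leads to $v_{i-1}$.
* From every other state, both actions lead to a uniformly chosen state of the next level.

The reward is $1/2$ at $u_i$ and $1/2+b_i$ at $v_i$, where $b_i=8^{-i}/16$. The behavior policy is uniform, except that $\pi(1\mid u_0)=2/3$. The designated states are $u_1,\dots,u_n$.

The state chain is irreducible and doubly stochastic. Thus $1/D=2N$ at all pairs except $(u_0,1)$ and $(u_0,2)$, where it equals $3N/2$ and $3N$.

For $c>0$, put $y_i=(\max_aq_c(u_i,a)-\max_aq_c(v_i,a))/b_i$. Equation (2) gives $b_0y_0=cN/2-b_0$ and $b_iy_i=b_{i-1}|y_{i-1}|/4-b_i$. Equivalently,

$$
y_0=8Nc-1,\qquad y_i=2|y_{i-1}|-1.
$$

The unique greedy action of $q_c$ at $u_i$ is 1 if $y_{i-1}>0$ and 2 if $y_{i-1}<0$.

A policy that takes action 1 at $u_0$ has $r\ge1/2$ and $\kappa\le2N$, so $c(0)\ge1/(4N)$. As $c(\tau)$ decreases to zero, $y_0$ sweeps all of $(-1,1)$. The tent map $y\mapsto2|y|-1$ sends each half of this interval onto the whole. Hence every sign pattern of $(y_0,\dots,y_{n-1})$ occurs on an open interval of times. Choose one time in each interval, and apply Theorem 1(2) and a union bound. ∎

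## B Proofs of the Technical Results in Sections 5 and 6

### B.1 Proof of Lemma 2

Put $v=\mathcal PQ'-\mathcal PQ$, whose entries lie in $[\min y,\max y]$. Then

$$
\dot y=-y+\hat y+\xi,\qquad \hat y=(I-W)y+\gamma Wv.
$$

We have $\|\hat y\|\le(1-\lambda w)\|y\|$. Variation of constants and Grönwall's inequality give Part (1).

For Part (2) we adapt the contraction argument of Chen and Nanda (2025). Let $m=(\max y+\min y)/2$, $\tilde y=y-me$, and $\tilde v=v-me$. Then $\|\tilde v\|\le\|\tilde y\|=\operatorname{sp}(y)$, and

$$
\hat y=me-\lambda mWe+\big[(I-W)\tilde y+\gamma W\tilde v\big].
$$

Every entry of the bracket lies between $-(1-w)\operatorname{sp}(y)+w\gamma\min\tilde v$ and $(1-w)\operatorname{sp}(y)+w\gamma\max\tilde v$. Since $\operatorname{sp}(\tilde v)\le\beta\operatorname{sp}(y)$,

$$
\operatorname{sp}(\hat y)\le(1-\omega)\operatorname{sp}(y)+\lambda\operatorname{sp}(We)\|y\|.
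$$

Grönwall's inequality gives Part (2).

For Part (3), the map $I+f$ sends the ball into itself, so the flow does too. On the ball, $\|f(Q)-W(\mathcal PQ-Q)\|\le2$. The largest entry therefore grows at rate at most 2.

Let $P_\pi$ be the transition matrix of $\{X_k\}$. Since $\mathcal PQ\ge P_\pi Q$, variation of constants gives

$$
\Phi_tQ\ge\exp(tW(P_\pi-I))Q-2te.
$$

The matrix exponential is stochastic, which gives the lower bound on the entries. By irreducibility, for $t\in[1,2]$ its entries are all at least some $1-\theta>0$. For these $t$,

$$
\min\Phi_tQ\ge\theta\min Q+(1-\theta)\max Q-2t,
$$

and the span bound follows. ∎

### B.2 Proof of Proposition 2

Write $m=k_j$ and $n=k_{j+1}$. Define

$$
a_i(x,s')=\alpha_i\mathbf 1\{X_i=x,S_{i+1}=s'\}-\eta_iW(x)P(s'\mid x),\qquad b_i(x)=\alpha_i\mathbf 1\{X_i=x\}(R_i-\mathcal R(x)),
$$

$$
E_j=\nu_j+\max_{m<k\le n}\bigg(\sum_{x,s'}\Big|\sum_{i=m}^{k-1}a_i(x,s')\Big|+\sum_x\Big|\sum_{i=m}^{k-1}b_i(x)\Big|\bigg).
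$$

**Step One: A Pathwise Bound.** Put $U_i=\Phi_{t_i-t_m}Q_m$ and $B=1+\operatorname{sp}(Q_m)$. The function

$$
\delta(Q;x,s')=\mathcal R(x)+\gamma\max_aQ(s',a)-Q(x)
$$

is 2-Lipschitz in $Q$. When $\|Q\|\le1/\lambda$, its absolute value is at most $2+2\operatorname{sp}(Q)$. By Lemma 2(3), within the block,

$$
|\delta(U_i;x,s')|\le CB,\qquad \|U_{i+1}-U_i\|\le CB\eta_i,\qquad \|U_{i+1}-U_i-\eta_if(U_i)\|\le CB\eta_i^2.
$$

With sums over $m\le i<k$, it follows that

$$
\begin{aligned}
(Q_k-U_k)(x)={}&\sum_i\alpha_i\mathbf 1\{X_i=x\}\big[\delta(Q_i;x,S_{i+1})-\delta(U_i;x,S_{i+1})\big]\\
&+\sum_{i,s'}a_i(x,s')\delta(U_i;x,s')+\sum_ib_i(x)+\mathcal O(B\nu_j^2).
\end{aligned}
$$

Summation by parts bounds the second line by $CBE_j$ in absolute value. For universal stepsizes $\sum_i\alpha_i\le2$, and for local stepsizes $\sum_i\alpha_i\le2|\mathcal X|+E_j$. The discrete Grönwall inequality and Lemma 2(3) now give

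$$
\max_{m\le k\le n}\|Q_k-U_k\|\le C_0BE_j,\qquad \operatorname{sp}(Q_n)\le\theta\operatorname{sp}(Q_m)+4+C_0BE_j. \tag{13}
$$

These bounds hold always in the universal case, and on $\{E_j\le1\}$ in the local case.

**Step Two: Moments of $E_j$.** Let $\varphi_i=\varphi(X_i,R_i,S_{i+1})$ be bounded with stationary mean zero. By the Poisson equation for the finite irreducible chain $\{S_i\}$, it equals a bounded martingale difference plus $\chi(S_i)-\chi(S_{i+1})$ for a bounded function $\chi$. For deterministic nonincreasing weights $v_i\ge0$ and $p\ge2$, summation by parts and Burkholder's inequality give

$$
\Big\|\max_{m<k\le n}\Big|\sum_{i=m}^{k-1}v_i\varphi_i\Big|\Big\|_{L^p}\le C_p\Big(\sum_{i=m}^{n-1}v_i^2\Big)^{1/2}. \tag{14}
$$

This holds for any range of indices, and also conditionally on the history up to $S_m$. In the universal case it gives $\|E_j\|_{L^p}\le C_p\nu_j$ conditionally on that history.

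In the local case, $\alpha_i=\eta_iD_i(X_i)^{-z}$, where $D_i=(N_i+h)/(i+h)$. If $\alpha_i$ is replaced by $\bar\alpha_i=\eta_iD(X_i)^{-z}$, then (14) applies as before.

To bound the effect of this replacement, note that (14) with unit weights gives $\|D_i(x)-D(x)\|_{L^p}\le C_pi^{-1/2}$ for every $p$. So the probability that $D_i(X_i)<D(X_i)/2$ decays faster than any power of $i$. Since always $D_i(X_i)\ge1/i$,

$$
\|\alpha_i-\bar\alpha_i\|_{L^p}\le C_p\eta_ii^{-1/2}\le C_p\eta_i^{3/2}.
$$

Over the block, $\sum_i\eta_i^{3/2}\le\sqrt2\,\nu_j$. Hence $\|E_j\|_{L^p}\le C_p\nu_j$ unconditionally.

**Step Three: Stability.** In the universal case, (13) and the conditional moment bound give

$$
\|\operatorname{sp}(Q_n)\|_{L^2}\le(\theta+C\nu_j)\|\operatorname{sp}(Q_m)\|_{L^2}+C.
$$

Fix $\bar\eta\le1$ so that $C\sqrt{2\bar\eta}\le(1-\theta)/2$. Then $\sup_j\|\operatorname{sp}(Q_{k_j})\|_{L^2}\le C$, and (13) gives the claimed block error.

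In the local case, fix $\epsilon_0\in(0,1]$ with $C_0\epsilon_0\le(1-\theta)/2$. On $\{E_j\le\epsilon_0\}$,

$$
\operatorname{sp}(Q_n)\le\tfrac{1+\theta}2\operatorname{sp}(Q_m)+5.
$$

The complementary event has probability at most $C_p\nu_j^p\le C_pm^{-pz/2}$ for every $p$. On it we use a deterministic growth bound, following Chen and Nanda (2025). Each update replaces an entry by a convex combination of entries plus a term of size at most 2, so $\|Q_k-Q_1\|\le2k$. Also $n\le Cm$, because $\eta_i\ge\alpha/(i+h)$. Thus $\operatorname{sp}(Q_k)$ and $\|Q_k-U_k\|$ are at most $Cm$ throughout the block.

Taking $p$ large, the exceptional event contributes at most $C/m\le C\nu_j$ to their $L^4$ norms. It follows that $\sup_j\|\operatorname{sp}(Q_{k_j})\|_{L^4}\le C$. The block error now follows from (13) and the Cauchy–Schwarz inequality.

In both cases, the span bound at intermediate steps follows from the block error and Lemma 2(3). ∎

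### B.3 Proof of Lemma 4

Let $g_k(a)=\max_{a'}Q_k(a')-Q_k(a)$. Since $|R_k-\lambda\max Q_k|\le2$, the update gives

$$
0\le g_{k+1}(a)\le(1-\eta_k\mathbf 1\{A_k=a\})g_k(a)+4\eta_k.
$$

With one state, $A_k$ is independent of the past. Hence

$$
\|g_{k+1}(a)\|_{L^4}\le(1-\eta_k\pi(a)/4)\|g_k(a)\|_{L^4}+4\eta_k,
$$

and by induction $\|g_k(a)\|_{L^4}\le16/\pi(a)$ for every schedule.

The temporal difference is at most $2+g_k(A_k)$ in absolute value, so $\mathbb E\zeta_k^4\lesssim1$. The independent reward sign gives $\mathbb E\zeta_k^2\gtrsim1$. Orthogonality of martingale differences, together with the inequalities of Burkholder and Minkowski, gives

$$
\Big(\sum_iv_i^2\Big)^{1/2}\lesssim\|Y\|_{L^2}\le\|Y\|_{L^4}\lesssim\Big(\sum_iv_i^2\Big)^{1/2}.
$$

Hölder's inequality gives $\mathbb E|Y|\ge\|Y\|_{L^2}^3/\|Y\|_{L^4}^2$. Finally, $\mathbb EY=0$ implies $\mathbb EY^+=\mathbb E|Y|/2$. ∎
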